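# A Short Proof of the Error Bound for Latent Polar Variables in Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent space models for signed networks describe both which nodes interact and whether each interaction is friendly or hostile. In the balanced model of Tang and Zhu, the signs are governed by one latent polar variable per node, and these variables are estimated by projected gradient descent. The analysis is delicate because signs are seen only on edges, which appear with unequal probabilities. In this paper, we give a short, self-contained proof of their error bound for this algorithm. It combines a scalar inequality with the fact that the entrywise square of the error matrix has rank at most three. We obtain the same rate, initialization radius and iteration count, with no signal strength condition and with exponentially small failure probability. The argument also sharpens the rate in sparse networks and extends to joint estimation.

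## 1 Introduction

Relational data often record hostility as well as friendship, and are then represented by *signed networks*. A recurring feature of such data is structural balance (Harary 1953): the three signs on a triangle tend to have a positive product. Building on latent space models for unsigned networks (Hoff et al. 2002; Ma et al. 2020), Tang and Zhu (2025), hereafter TZ, formulated balance at the population level. They proposed a model in which an edge between nodes $i$ and $j$ is positive with log-odds $v_iv_j$.

Estimating $v$ is a one-bit matrix completion problem (Davenport et al. 2014) with non-uniform sampling. Theorem 2 of TZ shows that projected gradient descent recovers $vv^\top$ with mean square error $O(1/n)$ after logarithmically many steps, when the log-odds are bounded. We take this as their main theorem, since it is the bound they single out as new and the one that must overcome the missing signs. Their proof extends the iterative analysis of Ma et al. (2020) by bounding the sampling operator from below on a data-dependent set of matrices.

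Other available analyses do not directly give this theorem. Chen and Wainwright (2015) treat the one-bit problem under uniform sampling. The framework of Cui and Xu (2026) assumes two-sided Hessian bounds, which would still have to be verified here. Dalavai and Chandna (2026) bound the error of a masked maximum likelihood estimator under an assumed sampling condition.

In this paper, we prove the theorem directly, with three simplifications.

1. We write the gradient with mean value weights and bound one step by the inequality $2x(x+y)\ge x^2-y^2$. The weights may vanish, so this step needs no strong convexity and is unaffected by missing entries.
2. We show that the randomness of the edges costs only an additive term of the same order as the noise in the signs. This holds on the whole constraint set, so no data-dependent set is needed.
3. We follow the iterates only until they first reach the target accuracy. Up to then the error decreases. This removes the need for a separate argument that they stay near the truth, and with it the signal strength condition.

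The tools themselves are familiar. Expanding the squared distance after a factored gradient step is the starting point of Chen and Wainwright (2015) and Ma et al. (2020). Controlling a sampling pattern through its spectrum and entrywise products appears in Bhojanapalli and Jain (2014), Bhaskar and Javanmard (2015), Chen and Li (2019), and Foucart et al. (2019). Both noise norms that we use appear in Theorem 3 of TZ. Our contribution is the short route through these tools. We have not seen the supplement of TZ, so our account of their algorithms and proof rests on their main text.

Section 2 recalls the model and Section 3 the algorithms. Section 4 states the error bounds, with theorems numbered as in TZ. The proofs follow the references; Section B contains the whole proof of the main theorem.

## 2 Balanced Latent Space Models

Let $A\in\{-1,0,1\}^{n\times n}$, $n\ge2$, be symmetric with zero diagonal and independent entries above the diagonal. With $\sigma(x)=1/(1+e^{-x})$, the model is
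$$
\Pr(|A_{ij}|=1)=P_{ij},\qquad \Pr\big(A_{ij}=1\,\big|\,|A_{ij}|=1\big)=\sigma(v_i^*v_j^*),\qquad i<j. \tag{1}
$$
We assume that
$$
P_{ij}\ge\sigma(-M_1),\qquad 0\ne v^*\in\mathcal C_v=\{v\in\mathbb R^n:\max_iv_i^2\le M_3\},
$$
where $M_1,M_3>0$ may depend on $n$. The diagonal of the symmetric matrix $P$ does not enter (1), and we fill it with any numbers in $[\sigma(-M_1),1]$.

The product form of the log-odds is motivated by the following characterization.

**Theorem 1.** *Let $f$ be a symmetric real function on $\mathcal U\times\mathcal U$, where $\mathcal U$ is nonempty. Then $f(a,b)f(b,c)f(c,a)>0$ for all $a,b,c\in\mathcal U$ if and only if $\operatorname{sign}f(a,b)=g(a)g(b)$ for some $g:\mathcal U\to\{-1,1\}$.*

The two cases in Theorem 1 of TZ correspond to constant and nonconstant $g$. We record the classical argument, in the spirit of Harary (1953), only for completeness.

**Joint model.** This submodel further assumes
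$$
P=\sigma(\Theta^*),\qquad \Theta^*=\alpha^*1_n^\top+1_n\alpha^{*\top}+Z^*Z^{*\top},\qquad v^*=Z^*w^*+\gamma^*1_n .
$$
Here $\|w^*\|\le M$ for a fixed constant $M$, $\Theta^*_{ij}\le-M_2<0$ for $i\neq j$, and $\alpha^*$ and $Z^*$ belong to
$$
\mathcal C_\alpha=\{\alpha:\max_i|\alpha_i|\le M_1/4\},\qquad 
\mathcal C_Z=\{Z\in\mathbb R^{n\times k}:Z^\top1_n=0,\ \max_i\|Z_{i*}\|^2\le M_1/2\}.
$$
We write $s>0$ for the smallest singular value of $Z^*$, and $\kappa=\|Z^*\|_{op}/s$.

## 3 Model Estimation

**Notation.** Scalar functions act entrywise, $\circ$ is the entrywise product, and $\Pi_{\mathcal C}$ is Euclidean projection onto $\mathcal C$. Put $\log_+=\max\{\log,0\}$ and
$$
\epsilon=e^{-(M_1+M_3)},\qquad E=|A|,\qquad B=(|A|+A)/2,\qquad G(v)=E\circ\sigma(vv^\top)-B,\qquad N=G(v^*).
$$
We repeatedly use the standard inequality
$$
|\langle R,X\rangle|\le\sqrt{\operatorname{rank}X}\;\|R\|_{op}\|X\|_F. \tag{2}
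$$

### 3.1 Separate estimation method

The negative log-likelihood of the signs, summed over ordered pairs, is
$$
\ell(v)=\sum_{i,j}\{E_{ij}\log(1+e^{v_iv_j})-B_{ij}v_iv_j\},
$$
and its gradient is $2G(v)v$. Starting from $v_0\in\mathcal C_v$, the algorithm iterates
$$
v_{t+1}=\Pi_{\mathcal C_v}\big(v_t-2h\,G(v_t)v_t\big),\qquad h=\tau/\|v_0\|^2. \tag{3}
$$
Its errors are $\|\Delta_{v_t}\|=\min_\pm\|v_t\pm v^*\|$ and $\Delta_{\eta_t}=v_tv_t^\top-v^*v^{*\top}$.

### 3.2 Joint estimation method

Let $\Theta_t=\alpha_t1_n^\top+1_n\alpha_t^\top+Z_tZ_t^\top$. Starting in $\mathcal C_\alpha\times\mathcal C_Z$, the algorithm iterates
$$
\begin{aligned}
Z_{t+1}&=\Pi_{\mathcal C_Z}\big(Z_t-2\tau_Z(1-\lambda)(\sigma(\Theta_t)-E)Z_t-2\tau_Z\lambda\,G(v_t)v_tw_t^\top\big),\\
\alpha_{t+1}&=\Pi_{\mathcal C_\alpha}\big(\alpha_t-2\tau_\alpha(1-\lambda)(\sigma(\Theta_t)-E)1_n\big).
\end{aligned}\tag{4}
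$$
Following Section 5.2 of TZ, we assume that $v_t=Z_tw_t+\gamma_t1_n$ minimizes $\ell$ over the column space of $(1_n,Z_t)$ and lies in $\mathcal C_v$. The tuning parameters are
$$
r_0=\min\Big\{1,\frac{\|Z_0\|_{op}^2}{\|v_0\|^2}\Big\},\qquad 
\tau_Z=\frac{r_0\tau}{\|Z_0\|_{op}^2},\qquad \tau_\alpha=\frac{\tau}{2n},\qquad 
\lambda=\frac{\tilde\lambda r_0}{e^{M_1}\kappa^2}.
$$
The errors are $\Delta_{\Theta_t}=\Theta_t-\Theta^*$ and $\|\Delta_{Z_t}\|_F=\min_O\|Z_t-Z^*O\|_F$, with $O$ orthogonal.

## 4 Theoretical Results

### 4.1 Results for the separate estimation method

**Theorem 2.** *In model (1), run (3) with $0<\tau\le1/12$, and suppose $\|\Delta_{v_0}\|\le\frac14e^{-(M_1+M_3)/2}\|v^*\|$. There is a universal constant $C$ such that, with probability at least $1-e^{-n}$,*
$$
\|v^*\|^2\|\Delta_{v_T}\|^2,\ \ \|\Delta_{\eta_T}\|_F^2\ \le\ Ce^{2(M_1+M_3)}n
$$
*for some*
$$
T\le\log_+\Big(\frac{M_3^2\,n}{e^{3(M_1+M_3)}}\Big)\Big/\log\Big(1-\frac{\tau}{100\,e^{M_1+M_3}}\Big)^{-1}.
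$$

This contains Theorem 2 of TZ. Their statement has probability $1-n^{-c_1}$ and assumes in addition that
$$
\|v^*\|^2\ge C_1\sqrt n\,e^{M_1+M_3}\max\{\sqrt{\tau e^{M_1+M_3}},1\}.
$$
Writing $\log_+$ only makes explicit that $T=0$ when the logarithm is negative. The event in our proof does not involve $v_0$, so the initializer may depend on $A$.

The same proof has two further consequences.

**Corollary 2.1.** *Assume the conditions of Theorem 2.*

*(a) If $\|v^*\|^2\ge6020\sqrt n\,e^{3(M_1+M_3)/2}$, then on the same event the error bound holds for every $t\ge T$.*

*(b) If $P_{ij}\le\bar p$ for $i\ne j$, then with probability at least $1-1/n$ some iterate satisfies the error bound with $n$ replaced by $\max\{n\bar p,\log n\}$.*

**Remark 1.** Suppose all edge probabilities are of order $\bar p\asymp e^{-M_1}$, with $\bar p\ge(\log n)/n$. Then the bound in (b) depends on the density through $1/\bar p$, whereas that of TZ depends on it through $1/\bar p^{\,2}$.

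### 4.2 Results for the joint estimation method

The lemmas behind Theorem 2 also apply to (4), because $\lambda$ is small enough for the sign gradient to be treated as a perturbation.

**Theorem 3.** *There are constants $c,C_0,C>0$, depending only on $M$, with the following property. In the joint model, run (4) under the conventions of Section 3.2, with $0<\tau\le c$ and $0\le\tilde\lambda\le c$. Suppose that $\|v^*\|^2\ge C_0e^{M_1+M_3}\sqrt n$ and*
$$
e_0:=\|Z^*\|_{op}^2\|\Delta_{Z_0}\|_F^2+n\|\alpha_0-\alpha^*\|^2\le c\,e^{-2M_1-3M_3}s^4 .
$$
*Then, with probability at least $1-1/n$,*
$$
\|Z^*\|_{op}^2\|\Delta_{Z_T}\|_F^2,\ \ \|\Delta_{\Theta_T}\|_F^2\le C\big(\kappa^2e^{2M_1}k+e^{M_1+M_3}\big)\max\{ne^{-M_2},\log n\}
$$
*for some*
$$
T\le\log_+\Lambda\Big/\log\Big(1-\frac{r_0\tau}{400\,e^{M_1}\kappa^2}\Big)^{-1},\qquad 
\Lambda=\frac{M_1^2\,n}{\kappa^2k^3e^{4M_1+3M_3-M_2}}.
$$

**Remark 2.** This gives the rate and iteration count in part 2 of Theorem 3 of TZ, but it is not their literal statement. We take $\alpha^*\in\mathcal C_\alpha$ and weight the initial error by $\|Z^*\|_{op}$, both as in their Proposition 5. Their Theorem 3 allows a box twice as wide for $\alpha^*$, and uses the weight $\|Z_0\|_{op}$, which would admit initializers arbitrarily close to zero. We do not reprove the recursion in part 1 of their theorem.

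## 5 Discussion

In this paper, we derived the error bound for latent polar variables from two operator norms and a one-step inequality. Independence is used only to bound those norms, so the argument also covers dependent edges whenever such bounds are available. The constants have not been optimized. Our results remain local, and do not explain the success of random initialization reported by TZ.

# Supplemental Material

## A Proof of Theorem 1

Suppose all triple products are positive. Fix $o\in\mathcal U$ and set $g(a)=\operatorname{sign}f(o,a)$. Then $f(o,a)f(a,b)f(b,o)>0$ shows that $g$ never vanishes and that $\operatorname{sign}f(a,b)=g(a)g(b)$. Conversely, this identity gives every triple product the sign $(g(a)g(b)g(c))^2=1$. ∎

## B Proof of Theorem 2

Let $\xi>0$ be any number with
$$
\|E-P\|_{op}\le\xi,\qquad\|N\|_{op}\le\xi. \tag{5}
$$
The first lemma is the usual net bound. Everything after it is deterministic.

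**Lemma 1.** *With probability at least $1-e^{-n}$, (5) holds with $\xi=5\sqrt n$.*

*Proof.* Let $H$ be $N$ or the off-diagonal part of $E-P$. It is symmetric with zero diagonal. Its entries above the diagonal are independent and centered, and each lies in an interval of length one. For a unit vector $z$, Hoeffding's inequality gives $\Pr(|z^\top Hz|>2\sqrt n)\le2e^{-4n}$.

The unit sphere has a $1/4$-net of at most $9^n$ points, and $\|H\|_{op}$ is at most twice the maximum of $|z^\top Hz|$ over it (Vershynin 2010, Lemmas 5.2 and 5.4). So both matrices have norm at most $4\sqrt n$, except with probability $4\cdot9^ne^{-4n}\le e^{-n}$. The diagonal of $P$ adds at most $1$. ∎

**Lemma 2.** *If $u,v\in\mathcal C_v$ and $X=vv^\top-uu^\top$, then*
$$
e^{-M_3}\langle E,X\circ X\rangle\ge\tfrac12\epsilon\|X\|_F^2-2\xi\|X\|_F .
$$

*Proof.* Since $X_{ij}^2=v_i^2v_j^2-2(u_iv_i)(u_jv_j)+u_i^2u_j^2$, the matrix $X\circ X$ has rank at most three. Also $\|X\circ X\|_F\le2M_3\|X\|_F$. Writing $E=P+(E-P)$ and using (2) and $P_{ij}\ge e^{-M_1}/2$, we get
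$$
\langle E,X\circ X\rangle\ge\tfrac12e^{-M_1}\|X\|_F^2-2\sqrt3M_3\,\xi\|X\|_F .
$$
Multiply by $e^{-M_3}$ and use $M_3e^{-M_3}\le1/e$. ∎

The last lemma describes one gradient step. In its applications, $L$ is the derivative of the map from parameters to log-odds, and $L^*$ is its adjoint.

**Lemma 3.** *Let $L$ be a linear map from a Euclidean space to $n\times n$ matrices, with all values of rank at most $r$. Let $h>0$ satisfy $h\|Lz\|_F^2\le\|z\|^2$ for all $z$. Suppose that $Ld=X+Y$ and $G=W\circ X+R$, where $0\le W_{ij}\le1/4$ and $\|R\|_{op}\le\xi$. Then, with $Q=\langle W,X\circ X\rangle$,*
$$
\|d-hL^*G\|^2\le\|d\|^2-h\Big(\tfrac12Q-\tfrac14\|Y\|_F^2-2\sqrt r\,\xi\|X+Y\|_F-2r\xi^2\Big).
$$

*Proof.* The left side equals $\|d\|^2-2h\langle G,X+Y\rangle+h^2\|L^*G\|^2$. Applying $2x(x+y)\ge x^2-y^2$ entrywise, and (2) to $R$, gives
$$
2\langle G,X+Y\rangle\ge Q-\tfrac14\|Y\|_F^2-2\sqrt r\,\xi\|X+Y\|_F .
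$$
By (2) again, $|\langle G,Lz\rangle|\le(\|W\circ X\|_F+\sqrt r\,\xi)\|Lz\|_F$ for every $z$. Hence
$$
h\|L^*G\|^2\le2\|W\circ X\|_F^2+2r\xi^2\le\tfrac12Q+2r\xi^2. \qquad∎
$$

**Proof of the theorem.** Let $u$ be whichever of $\pm v^*$ is closer to $v_0$. Consider an iterate $v$ whose error $d=v-u$ satisfies
$$
\|d\|\le\tfrac14\sqrt\epsilon\,\|u\|, \tag{6}
$$
as that of $v_0$ does. Let $d^+$ be the error of the next iterate, and put
$$
x=\|u\|\|d\|,\qquad X=vv^\top-uu^\top,\qquad Y=dd^\top,\qquad Lz=zv^\top+vz^\top .
$$
Then $Ld=X+Y$ and $L^*G(v)=2G(v)v$. Both $\|v\|$ and $\|v_0\|$ lie between $\frac34\|u\|$ and $\frac54\|u\|$. So $4h\|v\|^2\le100\tau/9\le1$, which is the step size condition in Lemma 3.

The matrix $X-Y=ud^\top+du^\top$ has squared Frobenius norm $2x^2+2(u^\top d)^2\in[2x^2,4x^2]$. Together with (6), this gives
$$
\|Y\|_F\le\tfrac14\sqrt\epsilon\,x,\qquad x\le\|X\|_F\le\tfrac94x,\qquad\|X+Y\|_F\le\tfrac52x. \tag{7}
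$$

On $[-M_3,M_3]$ we have $\frac14e^{-M_3}\le\sigma'\le\frac14$. By the mean value theorem, $G(v)=W\circ X+N$ with $\frac14e^{-M_3}E_{ij}\le W_{ij}\le\frac14$. Lemma 2 and (7) then give $Q\ge\frac18\epsilon x^2-\frac98\xi x$.

Projection onto the convex set $\mathcal C_v$ does not increase the distance to $u\in\mathcal C_v$. Lemma 3 with $r=2$ therefore yields
$$
\|d^+\|^2\le\|d\|^2-h\Big(\tfrac3{64}\epsilon x^2-8\xi x-4\xi^2\Big). \tag{8}
$$
If $x>300\xi/\epsilon$, the bracket is at least $\epsilon x^2/64$. Since $h\|u\|^2\ge16\tau/25$, in that case
$$
\|d^+\|^2\le(1-\delta)\|d\|^2,\qquad\delta=\tau\epsilon/100 .
$$

Let $T$ be the first time that $x_t=\|u\|\|v_t-u\|$ is at most $300\xi/\epsilon$. The error contracts at every earlier step, so $T$ is finite and (6) holds through time $T$. On the event of Lemma 1, take $\xi=5\sqrt n$. Then (7) gives
$$
\|v^*\|\|\Delta_{v_T}\|,\ \ \|\Delta_{\eta_T}\|_F\le\tfrac94x_T\le3375\sqrt n/\epsilon .
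$$
Finally, if $T\ge1$, then (6) and $\|u\|^2\le nM_3$ give
$$
1500^2\,n/\epsilon^2<x_{T-1}^2\le(1-\delta)^{T-1}\epsilon n^2M_3^2/16 .
$$
As $\delta\le1/2$, this implies $(1-\delta)^{-T}\le nM_3^2\epsilon^3$, which is the stated bound on $T$. ∎

## C Proof of Corollary 2.1

(a) With $\xi=5\sqrt n$, the added condition ensures that (6) holds whenever $x\le301\xi/\epsilon$. Since $h\|u\|^2\le1/4$, inequality (8) then gives $x_{t+1}\le x_t+\xi$. Above $300\xi/\epsilon$ the error decreases. By induction, $x_t\le301\xi/\epsilon$ for all $t\ge T$, and (7) applies.

(b) We use the following consequence of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let $H$ be symmetric, with independent centered entries on and above the diagonal. If $|H_{ij}|\le1$ and $\max_i\sum_j\mathbb EH_{ij}^2\le\nu^2$, then for a universal constant $C$ and all $t\ge0$,
$$
\Pr(\|H\|_{op}\ge C\nu+t)\le ne^{-t^2/C}.
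$$
Both matrices in the proof of Lemma 1 qualify with $\nu^2=n\bar p$. So, with probability at least $1-1/n$, (5) holds with
$$
\xi=C'\max\{n\bar p,\log n\}^{1/2} \tag{9}
$$
for a universal $C'\ge1$. Use this $\xi$ in the stopping argument of Section B. ∎

## D Proof of Theorem 3

Take $\xi$ from (9) with $\bar p=e^{-M_2}$, and work on the event (5). Put $u=v^*$ and
$$
\Gamma=(\kappa^2e^{2M_1}k+\epsilon^{-1})\xi^2 .
$$
We must bound both errors by a multiple of $\Gamma$. Constants implicit in $\lesssim$ and $\asymp$ depend only on $M$.

**Step 1: the error metric.** For an iterate $(\alpha,Z)$, replace $(Z^*,w^*)$ by $(Z^*O,O^\top w^*)$ with the optimal $O$. Put
$$
D=Z-Z^*,\qquad a=\alpha-\alpha^*,\qquad y=\|\Theta-\Theta^*\|_F,\qquad V=\|D\|_F^2+(\tau_Z/\tau_\alpha)\|a\|^2 .
$$
For small $c$, the initial condition gives $\|Z_0\|_{op}/\|Z^*\|_{op}\in[\frac34,\frac54]$, and so $\|Z^*\|_{op}^2V_0\le4e_0$. From now on we consider iterates with $V\le V_0$. They satisfy
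$$
\|D\|_F\le2\sqrt{c\epsilon}\,s\le s/4. \tag{10}
$$

Optimality of $O$ makes $Z^{*\top}D$ symmetric, so
$$
\|Z^*D^\top+DZ^{*\top}\|_F^2=2\|Z^*D^\top\|_F^2+2\|Z^{*\top}D\|_F^2\ge2s^2\|D\|_F^2 .
$$
By centering, $ZZ^\top-Z^*Z^{*\top}$ is orthogonal to $a1_n^\top+1_na^\top$. As in (7), it follows that
$$
s^2\|D\|_F^2+2n\|a\|^2\le y^2\lesssim\|Z^*\|_{op}^2\|D\|_F^2+n\|a\|^2,\qquad s^2V\le2y^2. \tag{11}
$$

If $e_0\le2\Gamma$, then $T=0$ works by (11). So assume $e_0>2\Gamma$. Since $s^2\le nM_1/k$, we have $e_0\le\Lambda\Gamma$, and thus $\Lambda>2$. Moreover,
$$
s^2\ge\xi/\epsilon,\qquad\|u\|^2\gtrsim C_0\,\xi/\epsilon. \tag{12}
$$
The first inequality follows from $e^{2M_1}\xi^2\le e_0\le e^{-2M_1-3M_3}s^4$, and the second from $\xi\lesssim\sqrt n$.

Let $T$ be the first time that $\kappa^2y^2\le C_1\Gamma$, where $C_1\ge4$ is a large constant. Before that time,
$$
y\ge\sqrt{C_1}\,\max\big\{e^{M_1}\sqrt k\,\xi,\ \xi/(\kappa\sqrt\epsilon)\big\}. \tag{13}
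$$

**Step 2: the sign gradient is small.** For any vector $v$, with $X=vv^\top-uu^\top$, we have
$$
\ell(v)-\ell(u)=\langle N,X\rangle+K(v),\qquad K(v)=\sum_{i,j}E_{ij}\,\mathrm{KL}\big(\sigma(u_iu_j)\,\|\,\sigma(v_iv_j)\big),
$$
where KL is the divergence between Bernoulli laws. Pinsker's inequality and Taylor's theorem give
$$
2\|G(v)-N\|_F^2\le K(v)\le\tfrac18\|X\|_F^2 .
$$
For $v\in\mathcal C_v$, Taylor's theorem and Lemma 2 also give $K(v)\ge\frac1{16}\epsilon\|X\|_F^2-\frac14\xi\|X\|_F$.

Now let $v=Zw+\gamma1_n$ be the fitted vector. We compare it with $\tilde v=Zw^*+\gamma^*1_n=u+Dw^*$. Put $b=\|Dw^*\|$ and $\tilde X=\tilde v\tilde v^\top-uu^\top$. Since $s\|w^*\|\le\|Z^*w^*\|\le\|u\|$, (10) gives
$$
b\le M\|D\|_F,\qquad b\le2\sqrt{c\epsilon}\,\|u\|,\qquad\|\tilde X\|_F\le3\|u\|b .
$$
From $\ell(v)\le\ell(\tilde v)$ and (2), we get $K(v)\lesssim\xi\|X\|_F+\xi^2+\|u\|^2b^2$. The two lower bounds on $K(v)$ then yield
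$$
\sqrt\epsilon\,\|X\|_F+\|G(v)\|_{op}\lesssim\|u\|b+\xi/\sqrt\epsilon. \tag{14}
$$
In particular, $\|X\|_F\lesssim(\sqrt c+1/C_0)\|u\|^2$, so $\|v\|\asymp\|u\|$ for small $c$ and large $C_0$. This applies to $v_0$ as well, whence $\sqrt{r_0}\,\|u\|\lesssim\kappa s$.

To bound $w$, note that the pseudoinverse $Z^\dagger$ has norm at most $2/s$ and annihilates $1_n$. Hence $wv^\top=w^*\tilde v^\top+Z^\dagger(X-\tilde X)$. By (10), (12) and (14),
$$
\|w\|\lesssim1+\frac{b}{s\sqrt\epsilon}+\frac{\xi}{\epsilon s\|u\|}\lesssim1 .
$$
Using (11), (13) and (14), the sign gradient $S=2\lambda G(v)vw^\top$ satisfies, before time $T$,
$$
\|S\|_F\lesssim\tilde\lambda e^{-M_1}\Big(s^2\|D\|_F+\frac{s\,\xi}{\kappa\sqrt\epsilon}\Big)\lesssim\tilde\lambda e^{-M_1}sy. \tag{15}
$$

**Step 3: one iteration before time $T$.** Give pairs $(D,a)$ the Euclidean norm whose square is $V$, and define
$$
L(D',a')=D'Z^\top+ZD'^\top+a'1_n^\top+1_na'^\top .
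$$
Apart from $S$ and the projections, (4) is the step $-hL^*(\sigma(\Theta)-E)$ with $h=(1-\lambda)\tau_Z\ge\tau_Z/2$. Its step size satisfies
$$
h\|L\|^2\le4\tau_Z\|Z\|_{op}^2+4n\tau_\alpha\le14\tau\le1 .
$$
Apply Lemma 3 with $r=2k+2$, $X=\Theta-\Theta^*$, $Y=DD^\top$ and $R=P-E$. All entries of $\Theta$ and $\Theta^*$ lie in $[-M_1,M_1]$, so the mean value weights give $Q\ge e^{-M_1}y^2/4$. By (10) and (11), $\|Y\|_F\le2\sqrt{c\epsilon}\,y$. In view of (13), this part of the step lowers $V$ by at least $\tau_Ze^{-M_1}y^2/32$, for small $c$ and large $C_1$.

After this part of the step, the error in $Z$ has Frobenius norm at most
$$
\|D\|_F+2h\|Z\|_{op}(y/4+\sqrt k\,\xi)\lesssim y/s .
$$
By (15) and $\tau_Zs^2\lesssim1$, subtracting $\tau_ZS$ raises $V$ by at most a multiple of $\tilde\lambda\tau_Ze^{-M_1}y^2$. Projecting and choosing a new optimal rotation cannot raise it. For small $c$, therefore,
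$$
V_{t+1}\le V_t-\tau_Ze^{-M_1}y_t^2/64\qquad(t<T). \tag{16}
$$
By induction, $V_t\le V_0$ through time $T$, as was assumed in Step 1.

**Step 4: counting iterations.** Put $U_t=\|Z^*\|_{op}^2V_t+2C_1\Gamma$. For $t<T$, (11) gives $U_t\le4\kappa^2y_t^2$, so (16) implies
$$
U_{t+1}\le\Big(1-\frac{r_0\tau}{400\,e^{M_1}\kappa^2}\Big)U_t .
$$
We always have $U_t\ge2C_1\Gamma$, while $U_0\le(4\Lambda+2C_1)\Gamma\le2C_1\Lambda\Gamma$. This proves the bound on $T$. At time $T$, (11) shows that both errors are at most $\kappa^2y_T^2\le C_1\Gamma$. ∎
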